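\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\supp}{\textsf{supp}}
\newtheorem{lem}{\bf{Lemma}}
\newtheorem{Def}{\bf{Definition}}
\newtheorem{prop}{\bf{Proposition}}
\newtheorem{thm}{\bf{Theorem}}

\begin{document}
\title{A Short Proof of the Eigenvector Condition for Secure Estimation with Distinct Positive Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyber-physical system may have to recover its state while an attacker corrupts a different set of sensors at every time step. For linear systems with distinct positive eigenvalues, Chang, Hu and Tomlin \cite{CHT} showed that a sufficient condition for unique recovery needs to be checked only on the eigenvectors, once the observation window exceeds an explicit length. In this paper, we prove their theorem, with the same window, by counting the nonzero entries of one matrix by rows and by columns. The only tool is the classical bound on the zeros of an exponential sum, which we derive from Rolle's theorem. Under the same assumption on the eigenvalues, the count also gives a window that is never longer and can be much shorter. When no rank condition is placed on the output matrix, this window is the best one that depends only on the attack budget and on how many sensors observe each mode.
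\end{abstract}

\begin{IEEEkeywords}
Secure estimation, Error correction, Exponential sums
\end{IEEEkeywords}

\section{Introduction}

The sensors of a cyber-physical system often report over links that an attacker can tamper with. Secure estimation asks when the state is still determined by the measurements if a few of them are replaced by arbitrary values.

Fawzi, Tabuada and Diggavi \cite{Fawzi} answered this question for linear systems in which the attacked sensors are fixed. Later, \cite{Mao} studied the complexity of that problem and its relation to the number of sensors that observe each eigenvalue; see \cite{Survey} for a recent survey. Attacks that move between sensors were considered in \cite{CHT} and \cite{Liu}. The main theorem of \cite{CHT} concerns systems with distinct positive eigenvalues. It says that, for a window length $T$ above an explicit threshold, every nonzero initial state produces more than $2qT$ nonzero readings if and only if every eigenvector is seen by more than $2q$ sensors.

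The only earlier proof that we know is the one in \cite{CHT}. The follow-up paper \cite{HCT} restates the theorem and refers to that proof.\footnote{All comparisons and statement numbers refer to the arXiv version \cite{CHT}. We have not consulted the journal version \cite{CHTj}.} It expands the state in $m$ eigenvectors and uses the total positivity of Vandermonde matrices to limit how often one sensor can read zero. It then classifies the sensors according to which of the $m$ eigenvectors they see, and adds up the contributions of the classes. In general there are $2^m-1$ classes, and the sum is carried out for $m=2$ and $m=3$.

In this paper, we show that the classification is unnecessary. The expansion in eigenvectors and the idea of limiting the zeros sensor by sensor are taken from \cite{CHT}. Our change is to keep only the sensors that see the most widely observed mode of the state, and to charge each of their zeros to a nonzero coefficient of another mode.

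\subsection{Contributions}
For systems with distinct positive eigenvalues, we make two contributions:
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem~1]{CHT}. One count covers every $m$, and no determinants or total positivity are used. The rank and observability assumptions of \cite{CHT} are not needed.
\item We read off a sharper window from the same count. Among output matrices of unrestricted rank, we show that it is optimal in the worst case for prescribed numbers of sensors per mode.
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:overview} recalls the estimation problem and proves the classical lemma that we need. Section~\ref{sec:proof} states and proves the theorem. The rest of Section~\ref{sec:main} compares the two proofs and discusses the window length. The Appendix contains the optimality example, which plays no part in the proof of the theorem.

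\subsection{Notation}
\begin{itemize}
\item $\supp(x)$ is the set of indices at which the vector $x$ is nonzero, and $|\supp(x)|$ is its size.
\item $n$ and $p$ are the numbers of states and sensors. The integers $q\ge0$ and $T\ge1$ are the attack budget per time step and the window length.
\item Sensor $r$ \emph{sees} an eigenvector (or mode) $v$ if $r\in\supp(Cv)$, where $C$ is the output matrix.
\item An empty sum is zero.
\end{itemize}

\section{Overview}\label{sec:overview}

\subsection{Secure Estimation for Changing Attacked Nodes \cite{CHT}}
Let $A\in\mathbb{R}^{n\times n}$ and $C\in\mathbb{R}^{p\times n}$. The state $x^{(t)}$, the measurement $y^{(t)}$ and the attack $e^{(t)}$ are related by
\begin{equation}
x^{(t+1)}=Ax^{(t)},\qquad y^{(t)}=Cx^{(t)}+e^{(t)}.
\end{equation}

\begin{Def}[\cite{CHT}]
A decoder corrects $q$ errors after $T$ steps if it returns $x^{(0)}$ from $y^{(0)},\dots,y^{(T-1)}$ whenever $|\supp(e^{(t)})|\le q$ for each $t$.
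\end{Def}

The stacked measurements differ from $\Phi x^{(0)}$ in at most $qT$ entries, where
\begin{equation}
\Phi\triangleq\begin{bmatrix}C;\ CA;\ \cdots;\ CA^{T-1}\end{bmatrix}\in\mathbb{R}^{pT\times n}.
\end{equation}
If two initial states explain the same measurements, their difference $z$ therefore satisfies $|\supp(\Phi z)|\le2qT$. Hence a decoder exists if $|\supp(\Phi z)|>2qT$ for all $z\ne0$. This is a statement about uniqueness, and we make no claim about $l_1$ decoding.

\subsection{Zeros of Exponential Sums \cite{Laguerre,PS}}
The following lemma and its proof are classical. The argument is the one Laguerre used for Descartes' rule of signs.

\begin{lem}\label{lem:zeros}
Let $k\ge1$, let $\lambda_1,\dots,\lambda_k$ be distinct positive numbers, and let $a_1,\dots,a_k$ be nonzero real numbers. Then $f(t)=\sum_{i=1}^k a_i\lambda_i^t$ has at most $k-1$ real zeros.
\end{lem}
\begin{proof}
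This is clear for $k=1$. For $k>1$,
\[
\frac{d}{dt}\big(\lambda_k^{-t}f(t)\big)=\sum_{i=1}^{k-1}a_i\ln(\lambda_i/\lambda_k)\,(\lambda_i/\lambda_k)^t
\]
has at most $k-2$ real zeros by induction. By Rolle's theorem, $\lambda_k^{-t}f(t)$ has at most $k-1$.
\end{proof}

\section{The Eigenvector Condition when Attacked Nodes can Change}\label{sec:main}

\subsection{Statement and Proof}\label{sec:proof}

\begin{thm}[{\cite[Theorem 1]{CHT}}]\label{thm:main}
Let $A\in\mathbb{R}^{n\times n}$ have distinct positive eigenvalues $\lambda_1,\dots,\lambda_n$, with eigenvectors $v_1,\dots,v_n$. Let $C\in\mathbb{R}^{p\times n}$ and $s_i\triangleq|\supp(Cv_i)|$. Suppose that
\begin{equation}\label{eq:window}
T>\frac{(|I|-2)\,p+\min_{i\in I}s_i}{\max_{i\in I}s_i-2q}
\end{equation}
for every $I\subseteq\{1,\dots,n\}$ with $|I|\ge2$ for which the denominator is positive. Then these conditions are equivalent:
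\[
\begin{aligned}
(i)&\quad |\supp(Cv_i)|>2q &&\text{for } i=1,\dots,n;\\
(ii)&\quad |\supp(\Phi v_i)|>2qT &&\text{for } i=1,\dots,n;\\
(iii)&\quad |\supp(\Phi z)|>2qT &&\text{for all } z\in\mathbb{R}^n\setminus\{0\}.
\end{aligned}
\]
\end{thm}

The right side of (\ref{eq:window}) is the quantity $T_{\mathcal{S}_m}$ of \cite{CHT}, with $m=|I|$ and with equal values of $s_i$ counted separately, as in \cite[Section III-D]{CHT}. Thus every $T$ allowed there is allowed here. The original statement also assumes that $C$ has full rank and that $(A,C)$ is observable.

\begin{proof}
First, $CA^tv_i=\lambda_i^tCv_i$ gives $|\supp(\Phi v_i)|=Ts_i$. Hence $(i)\Leftrightarrow(ii)$. Also, $(iii)\Rightarrow(ii)$ by taking $z=v_i$.

Second, assume $(i)$ and let $z\ne0$. Renumber the modes so that $z=\alpha_1v_1+\dots+\alpha_mv_m$, with every $\alpha_i\neq0$ and $s_1\le\dots\le s_m$. Let $W$ be the $p\times m$ matrix whose $i$-th column is $\alpha_iCv_i$. At time $t$, sensor $r$ reads
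\[
(CA^tz)_r=W_{r1}\lambda_1^t+\dots+W_{rm}\lambda_m^t .
\]
Consider only the $s_m$ sensors with $W_{rm}\ne0$. They supply $Ts_m$ entries of $\Phi z$. By Lemma~\ref{lem:zeros}, such a sensor reads zero at most as many times as there are nonzero numbers among $W_{r1},\dots,W_{r,m-1}$. The first $m-1$ columns of $W$ contain $s_1+\dots+s_{m-1}$ nonzero numbers altogether, so
\begin{equation}\label{eq:count}
|\supp(\Phi z)|\ \ge\ Ts_m-(s_1+\dots+s_{m-1}).
\end{equation}
The right side exceeds $2qT$. For $m=1$ this is $(i)$, and for $m\ge2$, condition (\ref{eq:window}) with $I=\{1,\dots,m\}$ gives
\[
s_1+\dots+s_{m-1}\le s_1+(m-2)p<T(s_m-2q).\qedhere
\]
\end{proof}

\subsection{Comparison with the Original Proof}
In \cite{CHT}, Lemma~4 obtains the nonsingularity of generalized Vandermonde matrices from the theory of total positivity. Lemma~5 treats $m=2$ with three classes of sensors, and Lemma~6 treats $m=3$ with seven. For general $m$, Proposition~5 bounds the cancellations at the sensors that see all $m$ modes. The sum over all classes is not written out for $m\ge4$.

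Here, Lemma~\ref{lem:zeros} takes the place of the first of these results, and the count (\ref{eq:count}) takes the place of the other three. The overlaps between the supports of the vectors $Cv_i$ never have to be described, because the number of nonzero entries in a column of $W$ does not depend on them.

What we use of Lemma~\ref{lem:zeros}, namely the bound on zeros at nonnegative integer times, is itself a consequence of the theorem in its original form. In this sense no proof can avoid it. Indeed, suppose that $f(t)=\sum_{i=1}^na_i\lambda_i^t$, as in the lemma, vanished at $n$ of the times $0,\dots,T-1$. Take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, $z=(a_1,\dots,a_n)^\top$ and $p=n^2+2T$. Let $C_{ii}=2$ for $i\le n$, and let all other entries of $C$ be $1$. Then $C$ has rank $n$, every $s_i$ equals $p$, and $p-n$ sensors read $f$. Let $q$ be the least integer with $2qT\ge pT-(p-n)n$, so that $(iii)$ fails for $z$. Minimality gives
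\[
2qT<pT-(p-n)n+2T=pT-(n-1)p .
\]
Thus $(i)$ and (\ref{eq:window}) both hold, contradicting the theorem.

\subsection{Discussion on the Window Length $T$}
The last line of the proof of Theorem~\ref{thm:main} replaces $s_2,\dots,s_{m-1}$ by $p$ only in order to match (\ref{eq:window}). Leaving out this step gives a better condition.

\begin{prop}\label{prop:sharp}
Let $A$ have $n$ distinct positive eigenvalues, and number the modes so that $s_1\le\dots\le s_n$. Then $(iii)$ holds whenever
\begin{equation}\label{eq:sharp}
T(s_j-2q)>s_1+\dots+s_{j-1}\quad\text{for } j=1,\dots,n.
\end{equation}
\end{prop}
\begin{proof}
Let $j$ be the largest index that occurs in the expansion of $z\neq 0$. The count (\ref{eq:count}) used neither $(i)$ nor (\ref{eq:window}), and it gives $|\supp(\Phi z)|\ge Ts_j-\sum_{i<j}s_i>2qT$.
\end{proof}

When all $s_i$ equal $p>2q$, conditions (\ref{eq:window}) and (\ref{eq:sharp}) agree. Otherwise they can be far apart. For $n=8$, $p=10$, $q=1$ and all $s_i=3$, condition (\ref{eq:window}) asks for $T\ge64$, while (\ref{eq:sharp}) asks for $T\ge22$. The next result, proved in the Appendix, shows that the numbers $s_i$ alone cannot guarantee more.

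\begin{prop}\label{prop:optimal}
Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with distinct positive $\lambda_i$, and let $v_1,\dots,v_n$ be the standard basis. Let $2q<s_1\le\dots\le s_n\le p$ be integers, and suppose that $T$ violates (\ref{eq:sharp}). Then there is $C\in\mathbb{R}^{p\times n}$, not necessarily of full rank, such that:
\begin{itemize}
\item $(A,C)$ is observable and $|\supp(Cv_i)|=s_i$ for all $i$;
\item $(iii)$ fails, and no decoder corrects $q$ errors after $T$ steps.
\end{itemize}
\end{prop}

This is a worst-case statement. A particular pair $(A,C)$ may well admit a shorter window.

\section{Conclusion}
For systems with distinct positive eigenvalues, the eigenvector condition of \cite{CHT} follows from Rolle's theorem and one count of the nonzero entries of a matrix. The same count gives the window (\ref{eq:sharp}), which is optimal in the worst case over output matrices of any rank with given $s_1,\dots,s_n$.

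\section*{Appendix}
\subsection*{(Proof of Proposition \ref{prop:optimal})}
Choose $j$ at which (\ref{eq:sharp}) fails, and put $d=s_j-2q\ge1$ and $\sigma=s_1+\dots+s_{j-1}$. Then $\sigma\ge Td$. Consider the periodic list of sensors
\[
1,2,\dots,s_j,\ 1,2,\dots,s_j,\ \dots
\]
Cut its first $\sigma$ terms into consecutive blocks $K_1,\dots,K_{j-1}$ of lengths $s_1,\dots,s_{j-1}$. Separately, cut its first $Td$ terms into consecutive blocks $Z_0,\dots,Z_{T-1}$ of length $d$. No block repeats a sensor, since none is longer than $s_j$. Put $K_j=\{1,\dots,s_j\}$. We will make $K_i$ the support of column $i$ of $C$, and make the sensors in $Z_t$ read zero at time $t$.

Fix $r\in K_j$, and suppose that it occurs $k$ times among the first $\sigma$ terms. Then $r$ lies in exactly $k+1$ of the sets $K_i$, and in at most $k$ of the sets $Z_t$. Choose $k$ distinct real numbers that include every $t$ with $r\in Z_t$. Requiring
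\[
\sum_{i:\,r\in K_i}C_{ri}\lambda_i^t=0
\]
at these numbers gives $k$ homogeneous equations in $k+1$ unknowns, so there is a nonzero solution. All of its $k+1$ entries are nonzero, because by Lemma~\ref{lem:zeros} a nonzero sum with fewer terms cannot have $k$ zeros.

Do this for each $r\in K_j$, and set the remaining entries of the first $j$ columns to zero. For $i>j$, let column $i$ be any vector with $s_i$ nonzero entries. Then $|\supp(Cv_i)|=s_i$ for all $i$. No eigenvector of $A$ lies in the null space of $C$, so $(A,C)$ is observable.

For $z=v_1+\dots+v_j$ and $0\le t<T$, the vector $CA^tz$ is supported on $K_j\setminus Z_t$, which has $2q$ elements. Hence $(iii)$ fails. Moreover, we can write $CA^tz=e^{(t)}-\tilde e^{(t)}$, where each of the two vectors has at most $q$ nonzero entries. The initial state $0$ under the attack $e$ and the initial state $z$ under the attack $\tilde e$ produce the same measurements, so no decoder can be correct on both. \hfill$\square$

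\end{document}
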